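# Shrinking the Target-Weighted Neyman Allocation: Uniformly Smaller Regret and Sharp Adaptation with Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage experiment uses a pilot to divide its final sample among groups and treatment arms. Dang, Pham and Nguyen (2026) plug pilot standard deviations into the target-weighted Neyman allocation (TWNA). They prove that its regret vanishes as the pilot size $n_0$ grows, for a fixed number $K$ of groups. We show that the plug-in rule can be beaten at every variance configuration simultaneously. If $K\ge2$ and the cells share a distributional shape, a harmonic-mean correction strictly lowers the expected regret whenever that regret is finite. This holds for every pilot size and needs no normality. For $K=1$, under mild conditions, no rule based on the pilot scales can do so. With many groups, a James–Stein correction also dominates the plug-in rule, and its gain can be large. For Gaussian outcomes with equal group weights and nearly equal variances, relative regret falls from order $K/n_0$ to $O(1/n_0)$. A matching lower bound shows that this rule adapts to the unknown amount of heteroskedasticity with the optimal constant.

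## 1 Introduction

The precision of a stratified experiment depends on variances that are unknown when it is planned. The usual remedy is to estimate them in a pilot and use the estimates in Neyman's formula (Neyman 1934; Hahn, Hirano and Karlan 2011). Dang, Pham and Nguyen (2026), henceforth DPN, do this for group average treatment effects (GATEs) weighted by a deployment population. Their regret theorem gives the bound $O_p(n_0^{-1/2})$ for fixed $K$, and a remark in their appendix sharpens it to $O_p(n_0^{-1})$.

A pilot spread over many groups gives noisy estimates, and the plug-in rule follows that noise. One can pull the allocation toward a default design, but this would seem to hurt when the default is wrong. We therefore ask: **can a design use the same pilot and have lower expected regret than the plug-in rule, whatever the true variances are?**

We give two closed-form designs that do. Each averages the plug-in allocation with a default, and gives the default less weight the more the pilot disagrees with it.

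### 1.1 Toy Example

Take many equally weighted groups with Gaussian outcomes and a large number $n$ of pilot observations per group–arm cell. Half of the cells have standard deviation $1+\delta$ and half have $1-\delta$, with $\delta$ small. To first order, the relative excess risks over the oracle are

$$
\text{balanced: }\delta^2,\qquad \text{plug-in: }\frac1{2n},\qquad \text{Stein rule: }\frac{\delta^2}{1+2n\delta^2}.
$$

The last expression applies when $Kn\delta^2$ is large. At $\delta^2=1/(2n)$ the two standard designs tie, and the Stein rule halves their regret without knowing $\delta$. At $\delta=0$ it improves on the plug-in rule by a factor of order at least $K$.

We prove four results.

1. The harmonic rule strictly dominates the plug-in rule for every $K\ge2$ (Theorem 1).
2. The threshold $K\ge2$ is sharp (Theorem 2).
3. With many groups, the Stein rule dominates the plug-in rule and obeys a regret bound whose constants do not depend on $K$, the weights or the variances (Theorem 3).
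4. The leading constant of that bound is optimal among all pilot-based designs (Theorem 4).

## 2 Related Work

*Pilot-based allocation.* Concern about noisy pilots goes back to Sukhatme (1935). Cai and Rafi (2024) compute the plug-in risk for two arms, show that it can exceed the risk of balanced assignment, and study regularized rules by simulation. Lin, Ham and Bojinov (2026) give an exact comparison with uniform sampling for several Gaussian arms. Yamin (2026) constructs a confidence-set rule that retains the worst-case protection of balance with high probability. It attains the minimax rate, up to constants, for bounded outcomes. DPN's robust variant shrinks pilot variances by a fixed amount and is evaluated numerically.

*Sequential allocation.* Carpentier, Munos and Antos (2015), Zhao (2023), and Aznag, Cummings and Elmachtoub (2025) bound regret when the allocation is updated within a total budget. We keep DPN's setting of one given pilot and one final stage.

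*Shrinkage.* Our second rule is an allocation analogue of the positive-part estimator of James and Stein (1961), and its optimality is an analogue of Pinsker's (1980) theorem. The harmonic correction is modeled on additive corrections for estimating several scale parameters (Berger 1980; Das Gupta 1986; Dey and Gelfand 1987). Brown (1980) showed that parameter-dependent loss weights can change the dimension at which shrinkage helps, and our loss has such weights. To avoid normality we use Hoeffding's covariance identity, in the spirit of the zero-bias arguments of Fathi, Goldstein, Reinert and Saumard (2022).

*Gap and positioning.* These shrinkage theorems concern losses that separate over coordinates. An allocation is tied together by its budget, and its loss diverges when any share approaches zero. We know of no earlier proof that plug-in Neyman allocation is dominated, or of the sharp adaptive constant below.

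## 3 Method

There are $K$ fixed groups with known deployment shares $q_k>0$. A *cell* $j=(a,k)$ is arm $a\in\{0,1\}$ of group $k$, and its outcome standard deviation is $\sigma_j>0$. We place no other restriction on the $\sigma_j$.

### 3.1 Design Criterion and Oracle Design

A design is a positive probability vector $\pi$ on the $2K$ cells. It has group shares $\rho_k=\pi_{1k}+\pi_{0k}$ and treatment fractions $e_k=\pi_{1k}/\rho_k$. With $u_j=\sqrt{q_k}\,\sigma_j$, DPN's criterion is

$$
\mathcal B_Q(\pi)=\sum_k\frac{q_k}{\rho_k}\Big(\frac{\sigma_{1k}^2}{e_k}+\frac{\sigma_{0k}^2}{1-e_k}\Big)=\sum_j\frac{u_j^2}{\pi_j}.
$$

Put $U=\sum_ju_j$ and $p^\star=u/U$. Define the relative regret and its expectation over the pilot by

$$
L(\pi)=\frac{\mathcal B_Q(\pi)}{U^2}-1=\sum_j\frac{(p_j^\star-\pi_j)^2}{\pi_j},\qquad R(\pi)=\mathbb E\,L(\pi).
\tag{1}
$$

Thus $p^\star$ is DPN's oracle design, and its value is $U^2$.

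### 3.2 Two-Stage Shrinkage Designs

**Stage 1: pilot.** Obtain scale estimates $\hat\sigma_j$, and set

$$
x_j=\sqrt{q_k}\,\hat\sigma_j,\qquad X=\sum_jx_j,\qquad p=x/X.
$$

The *plug-in rule* $p$ is TWNA before its clip and floor are applied. Remark 1 treats the truncated version.

**Stage 2: allocation.** Fix in advance a default design $b$ and a constant $c>0$. Any default is allowed. A natural one is $b_j\propto\sqrt{q_k}$, the oracle under equal variances.

The **harmonic rule** is

$$
\pi^{H}=\frac{x+tb}{X+t},\qquad t=\frac{c}{\sum_jb_j^2/x_j}.
$$

For uniform $b$, it adds a multiple of the harmonic mean of the $x_j$ to each of them and then normalizes.

For the second rule, define

$$
\varphi(y)=\frac{(y-1)^2}{\min(y,1)},\qquad D(p)=\sum_jb_j\varphi(p_j/b_j)=\sum_j\frac{(p_j-b_j)^2}{\min(p_j,b_j)}.
$$

The **Stein rule** is

$$
\pi^{S}=(1-\lambda)p+\lambda b,\qquad \lambda=\frac{c}{\max\{D(p),c\}}.
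$$

### 3.3 Final GATE Estimator

Draw $M\pi_j$ fresh observations in cell $j$ and take the difference in means within each group. Apart from integer rounding, the target-weighted mean squared error is exactly $U^2\{1+R(\pi)\}/M$. Comparisons of $R$ are therefore comparisons of estimation error.

### 3.4 Theoretical Guarantees

Both rules keep DPN's guarantee under DPN's assumptions.

**Proposition 1 (Large pilots).** *Fix $K,q,\sigma,b$ and let $\pi\in\{\pi^H,\pi^S\}$. If the $\hat\sigma_j$ are consistent and $c\to0$, then $L(\pi)\to0$ in probability. If $\hat\sigma_j-\sigma_j=O_p(n_0^{-1/2})$ and $c=O(n_0^{-1})$, then $L(\pi)=O_p(n_0^{-1})$.*

Finite-sample comparisons depend on the relative errors $r_j=\hat\sigma_j/\sigma_j$.

**Assumption 1 (Pilot errors).** *The $r_j$ are independent, positive and nondegenerate, and their laws do not depend on $\sigma$. The moments $m_j=\mathbb Er_j$ and $\mu_j=\mathbb Er_j^{-1}$ are finite.*

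The main case is a *common law* for the $r_j$. It arises when the cells have equal pilot sizes, belong to one location–scale family, and use the same location-invariant, scale-equivariant estimator. The family may be skewed or heavy-tailed. Substitution in (1) gives

$$
L(p)=\sum_{i,j}p_i^\star p_j^\star\Big(\frac{r_i}{r_j}-1\Big).
\tag{2}
$$

So the moment condition says only that the plug-in rule has finite expected regret. Under a common law,

$$
R(p)=\gamma\,(1-\|p^\star\|_2^2),\qquad \gamma=\mathbb Er\;\mathbb Er^{-1}-1.
\tag{3}
$$

Versions of (3) appear in Cai and Rafi (2024) and Lin, Ham and Bojinov (2026).

Let $\beta$ be one minus the sum of the two largest entries of $b$. Then $\beta>0$ exactly when $K\ge2$. Put $\alpha_j=\mu_j/m_j$, $\alpha=\min_j\alpha_j$, and

$$
g=\min_j\Big(1-\frac1{m_j\mu_j}\Big)>0,\qquad
\xi=\max_j\frac{\alpha_j}{\alpha}-1,\qquad
\kappa=\max_j\frac{\mathbb Er_j^{-3}}{\alpha\mu_j}\in(0,\infty].
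$$

A common law gives $\xi=0$ and $g=\gamma/(1+\gamma)$.

**Theorem 1 (Dominance at every pilot size).** *Suppose Assumption 1 holds, $K\ge2$ and $\xi<\beta g$. The last condition is automatic under a common law. If*

$$
0<c<(\beta g-\xi)\max\Big\{\frac1\kappa,\ \frac{b_{\min}}{1+\xi}\Big\},
$$

*then $R(\pi^H)<R(p)$ for every $\sigma$. Under a common law, for $0<c<\beta g/\kappa$,*

$$
R(\pi^H)\le\gamma\,(1-\|p^\star\|_2^2)-\frac{c\,(\beta g-c\kappa)}{\sum_jb_j^2/p_j^\star}.
$$

For sample standard deviations of $n\ge5$ Gaussian observations, the constants are

$$
\kappa=\frac{n-2}{n-4},\qquad 1+\gamma=\frac{\Gamma(n/2)\,\Gamma(n/2-1)}{\Gamma((n-1)/2)^2}.
$$

**Theorem 2 (One group is not enough).** *Let $K=1$ and suppose Assumption 1 holds with a common law. Suppose this law has a positive density on $(0,\infty)$ and $\mathbb E[(r+r^{-1})|\log r|]<\infty$. If a rule $\pi(x)$ satisfies $R(\pi)\le R(p)$ for every $\sigma$, then $\pi=p$ almost everywhere.*

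For a single pair of arms, any regularization based on the pilot scales must therefore lose somewhere. That trade-off disappears with a second group.

### 3.5 Sharp Regret with Many Groups

Multiplying all $\hat\sigma_j$ by one constant changes none of the rules, so under a common law we may normalize $\mathbb Er=1$.

**Assumption 2 (Pilot concentration).** *Assumption 1 holds with a common law and $\mathbb Er=1$. With $v=\mathbb E\varphi(r)<\infty$, we have $\mathbb E\exp(|\log r|/\sqrt v)\le A$.*

For Gaussian sample standard deviations, $v\sim\gamma\sim1/(2n)$, and $A=3$ works for all large $n$ (Appendix A.1).

Write $h=D(p^\star)$ for the distance from the oracle to the default. For $b_j\propto\sqrt{q_k}$, it equals $\sum_jb_j\varphi(\sigma_j/\bar\sigma)$ with $\bar\sigma=\sum_jb_j\sigma_j$, so it measures heteroskedasticity.

**Theorem 3 (Regret of the Stein rule).** *There are $\eta_0,C>0$, depending only on $A$, with the following property. Suppose Assumption 2 holds and $\eta:=\sqrt v+\sqrt{b_{\max}}\le\eta_0$. Then for every $q$ and $\sigma$:*

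*(i) If $v/2\le c\le5v/4$, then*

$$
R(\pi^S)\le R(p)-\frac{v^2}{C(h+v)}.
$$

*(ii) If $c=v$, then*

$$
\sqrt{R(\pi^S)}\le(1+C\eta^{1/3})\sqrt{\frac{hv}{h+v}}+C\sqrt{b_{\max}\,v}.
$$

Consider Gaussian outcomes, equal $q_k$, uniform $b$ and $n_0=2Kn$. Once $K$ and $n$ exceed an absolute constant, part (ii) gives

$$
R(\pi^S)\le C'\Big(\min\Big\{h,\frac K{n_0}\Big\}+\frac1{n_0}\Big)
$$

with $C'$ absolute. By (3), the plug-in regret stays of order $K/n_0$ however small $h$ is.

**Theorem 4 (Optimality).** *Let each cell have $n$ independent Gaussian pilot observations, and let $v$ be that of the sample standard deviation. Along any sequence with $n\to\infty$, $b_{\max}\to0$ and arbitrary radii $h_0>0$,*

$$
\inf_\pi\ \sup_{\sigma:\,D(p^\star)\le h_0}R(\pi)\ \ge\ (1-o(1))\,\frac{h_0v}{h_0+v}.
$$

*The infimum is over all possibly randomized functions of the full pilot, even with the cell means known.*

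By Theorem 3(ii), the Stein rule attains this bound whenever $h_0/(b_{\max}v)\to\infty$, and it does not use $h_0$. The worst-case plug-in regret on each of these classes is $(1+o(1))v$.

**Remark 1 (Clip and floor).** Fix an instance whose oracle lies strictly inside DPN's truncation limits, and let $v\to0$ under the hypotheses of Theorem 3 with $A$ fixed. Truncation acts only if some $|\log r_j|$ exceeds a fixed $a>0$, which has probability at most $2KAe^{-a/\sqrt v}$. The truncated rule has bounded regret, and $\|L(p)\|_2=O(v)$ by (7) below. Truncation therefore changes $R(p)$ by $o(v^2)$. By part (i), the Stein rule also beats truncated TWNA for all sufficiently small $v$.

## 4 Discussion

The results have four limits.

- The finite-sample theorems need cells of the same shape, or of similar shape in Theorem 1. Under DPN's consistency assumption alone we claim only Proposition 1.
- The choice of $c$ requires some knowledge of the law of the relative error, though none of the variances. Dominance holds over an interval of values, but we have not analyzed an estimated $c$.
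- We have not computed $\eta_0$, and we report no simulations. Theorem 1 is fully explicit, but its guaranteed gain is of second order in $1/n$. The large gains come from Theorem 3.
- Dominance at every pilot size is relative to the untruncated plug-in rule. The comparison with a fixed clip and floor is asymptotic.

## 5 Conclusion

The oracle allocation is optimal when the variances are known, but evaluating it at pilot estimates is not the best use of the pilot. With two or more groups of a common shape, a closed-form correction lowers expected regret at every variance configuration. With many groups, the Gaussian minimax regret within distance $h_0\gg b_{\max}v$ of a default is asymptotic to $h_0v/(h_0+v)$. One rule attains this value while still dominating the plug-in design.

## Appendix A: Proofs

### A.1 Tools and the Gaussian Case

Write $z_j=1/r_j$ and $\varepsilon_j=\log r_j$, so that $u_j=z_jx_j$. For a random variable, $\|\cdot\|_s$ is the $L^s$ norm. We use three standard inequalities.

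- *Association (Chebyshev).* Let $f_1,f_2$ be nonnegative monotone functions of one random variable. Then $\mathbb Ef_1f_2\ge\mathbb Ef_1\mathbb Ef_2$ if they move in the same direction, and the reverse holds if they move in opposite directions.
- *Fourth moments.* Independent centered variables satisfy $\|\sum Y_j\|_4^2\le\sqrt3\sum\|Y_j\|_4^2$.
- *Van Trees* (Gill and Levit 1995). Consider a regular model with Fisher information $I(\vartheta)$ and a compactly supported $C^1$ prior density with Fisher information $J$. Every estimator has Bayes squared error at least $1/(\mathbb EI(\vartheta)+J)$.

For the Gaussian sample standard deviation, put $\nu=n-1$ and $\Lambda(s)=\log\mathbb Ee^{s\varepsilon}$. Then $\Lambda(0)=\Lambda(1)=0$, and $4\Lambda''(s)$ is the trigamma function at $(\nu+s)/2$. Hence $\Lambda''(s)\sim1/(2\nu)$ uniformly for $s=O(\sqrt\nu)$, and $\Lambda(s\sqrt{2\nu})\to s^2/2$ for each fixed $s$.

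So $\sqrt{2\nu}\,\varepsilon$ converges to a standard normal $N$ with all exponential moments. This gives $v\sim\gamma\sim1/(2n)$ and $\mathbb Ee^{|\varepsilon|/\sqrt v}\to\mathbb Ee^{|N|}<3$.

### A.2 Proposition 1 (Large Pilots)

*Proof.* With probability tending to one, all $x_j$ are positive. Cauchy–Schwarz gives $X\sum_jb_j^2/x_j\ge1$, so $|\pi_j^H-p_j|\le t/X\le c$. Also $|\pi_j^S-p_j|\le\lambda\sqrt{D(p)}\le\sqrt c$. The vector $p$ is a smooth function of $\hat\sigma$ near $\sigma$. Thus $\pi-p^\star$ is $o_p(1)$ in the first case and $O_p(n_0^{-1/2})$ in the second. Now apply (1). ∎

### A.3 Theorem 1 (Dominance at Every Pilot Size)

*Proof.* Define

$$
H=\sum_j\frac{b_j^2}{x_j},\qquad w_j=\frac{b_j^2}{x_jH},\qquad t_j=\frac{c}{H+cb_j/x_j}=\frac{t}{1+cw_j/b_j}.
$$

Then $\sum_jw_j=1$, and $t$ and all the $t_j$ decrease in each $z_i$. The bound $t\le cx_j/b_j^2$ shows that $t$ and $z_j^2t$ are integrable.

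*Risk difference.* Let $\Delta=\mathcal B_Q(\pi^H)-\mathcal B_Q(p)$. Subtracting cell by cell and then collecting the coefficient of each $u_i$ gives

$$
\Delta=\sum_jz_j^2t_j(x_j-Xb_j)=\sum_iu_i\Big[(1-b_i)z_it_i-r_i\sum_{j\ne i}b_jz_j^2t_j\Big].
$$

The terms $r_iz_j^2t_j$ are integrable by the same bound and independence. Condition on all variables except $z_i$. Association gives $\mathbb E[z_it_i]\le\mu_i\mathbb Et$, and $\mathbb E[r_iz_j^2t_j]\ge m_i\mathbb E[z_j^2t_j]$ for $j\ne i$. Therefore

$$
\mathbb E\Delta\le-\sum_iu_im_iG_i,\qquad G_i=\sum_{j\ne i}b_j\mathbb E[z_j^2t_j]-\alpha_i(1-b_i)\mathbb Et.
\tag{4}
$$

It suffices to show that every $G_i$ is positive.

*A one-cell inequality.* Fix $j$ and condition on the other cells. Write $z=z_j$ and $H=a+\ell z$, where $a,\ell>0$. Then $1-w_j=a/H$. Let $z'$ be an independent copy of $z$, and put $H'=a+\ell z'$. Symmetrizing, and using $zH'-z'H=a(z-z')$,

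$$
\mathbb E\frac{m_jz^2-\mu_j}{H}=\mathbb E\frac{z^2-z'^2}{z'H}=\frac a2\,\mathbb E\frac{(z-z')^2(z+z')}{zz'HH'}.
$$

Next,

$$
z+z'-\frac{zH'}{H}-\frac{z'H}{H'}=\frac{a\ell(z-z')^2}{HH'}\ge0.
$$

Use this to bound $z+z'$ from below. By symmetry,

$$
\mathbb E\frac{m_jz^2-\mu_j}{H}\ \ge\ \mathbb E\frac{a(z-z')^2}{z'H^2}=\mathbb E\frac{a(m_jz^2-2z+\mu_j)}{H^2}\ \ge\ \Big(\mu_j-\frac1{m_j}\Big)\mathbb E\frac a{H^2}.
$$

Multiply by $c/m_j$ and remove the conditioning:

$$
\mathbb E[z_j^2t]\ge\alpha\big(\mathbb Et+g\,\mathbb E[(1-w_j)t]\big).
$$

Since $\sum_{j\ne i}b_j(1-w_j)\ge1-b_i-\max_{j\ne i}b_j\ge\beta$, we obtain

$$
\sum_{j\ne i}b_j\mathbb E[z_j^2t]\ge\alpha(1-b_i+\beta g)\,\mathbb Et.
\tag{5}
$$

*Replacing $t$ by $t_j$.* There are two bounds. First, $t_j\ge t/(1+c/b_{\min})$, so (5) gives

$$
G_i\ge\alpha(1-b_i)\Big[\frac{1+\beta g}{1+c/b_{\min}}-(1+\xi)\Big]\mathbb Et.
$$

This is positive when $c<b_{\min}(\beta g-\xi)/(1+\xi)$.

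Second, suppose $\kappa<\infty$. We have $b_j(t-t_j)\le cw_jt$ and $w_jt=c\ell z/H^2$. Apply association to $z^2$ and $H^{-2}$ under the law of $z$ reweighted by $z/\mu_j$. This gives

$$
\mathbb E[z_j^2w_jt]\le\frac{\mathbb Ez_j^3}{\mu_j}\,\mathbb E[w_jt]\le\alpha\kappa\,\mathbb E[w_jt].
$$

Summing over $j\ne i$ and using (5),

$$
G_i\ge\alpha(\beta g-\xi-c\kappa)\,\mathbb Et.
\tag{6}
$$

This is positive when $c<(\beta g-\xi)/\kappa$, which completes the proof of dominance.

*Size of the gain.* Under a common law, $\alpha m_i=\mu:=\mathbb Er^{-1}$. Jensen's inequality gives

$$
\mathbb Et\ge \frac{c}{\mathbb EH}=\frac{cU}{\mu\sum_jb_j^2/p_j^\star}.
$$

Insert this and (6) into (4), divide by $U^2$, and use (3). ∎

### A.4 Theorem 2 (One Group Is Not Enough)

*Proof.* We use Blyth's (1951) method. Put $T=\log(x_1/x_2)$, $S=\log(x_1x_2)$ and $Z=\log(r_1/r_2)$. Write the competing rule as $\log(\pi_1/\pi_2)=T+2f(T,S)$. Then

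$$
L(\pi)=2p_1^\star p_2^\star\{\cosh(Z+2f)-1\},
$$

and $f=0$ is the plug-in rule. Restrict to $u=(e^{\theta/2},e^{-\theta/2})$, so that $T=\theta+Z$ and $S=\log(r_1r_2)$.

*A strictly better midpoint.* Suppose $f$ is not zero almost everywhere. The pair $(Z,S)$ has a positive density. Strict convexity of $\cosh$ and the hypothesis $R(\pi)\le R(p)$ give

$$
\Psi(\theta):=\mathbb E[\cosh(Z+f(\theta+Z,S))-\cosh Z]<0\quad\text{for every }\theta.
$$

Hence $I_N:=\int\Psi(\theta)e^{-|\theta|/N}d\theta\le I_1<0$ for all $N\ge1$.

*A lower bound on $I_N$.* Change variables from $\theta$ to $T$, applying Tonelli's theorem to each of the two terms. Given $(S,|Z|)$, the sign of $Z$ is uniform. Put

$$
a_\pm=\tfrac12e^{-|T\mp|Z||/N},\qquad B_0=(a_++a_-)\cosh Z,\qquad B_1=(a_+-a_-)\sinh|Z|.
$$

Averaged over the sign, the integrand is

$$
B_0(\cosh f-1)+B_1\sinh f\ \ge\ \sqrt{B_0^2-B_1^2}-B_0\ \ge\ -B_1^2/B_0.
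$$

Now $|a_+-a_-|\le(a_++a_-)\tanh(|Z|/N)$ and $\int(a_++a_-)\,dT=2N$. Therefore

$$
I_N\ge-2\,\mathbb E\big[\min(|Z|,Z^2/N)\cosh Z\big].
$$

The moment condition gives $\mathbb E[|Z|\cosh Z]<\infty$. The right side thus tends to zero by dominated convergence, contradicting $I_N\le I_1<0$. ∎

### A.5 Theorem 3 (Regret of the Stein Rule)

*Proof.* By scale invariance take $U=1$. All constants depend only on $A$, and $\eta_0$ is decreased as needed. Let $c\in[v/2,5v/4]$.

*Moments.* Assumption 2 gives $\mathbb E[|\varepsilon|^le^{8|\varepsilon|}]=O(v^{l/2})$ for $0\le l\le8$. Expanding $\mathbb Ee^\varepsilon=1$ and $\mathbb E\varphi(e^\varepsilon)=v$ yields $\mathbb E\varepsilon=O(v)$ and $\mathbb E\varepsilon^2=v+O(v^{3/2})$. Consequently

$$
s:=-\operatorname{Cov}(e^{-2\varepsilon},\varepsilon)=2v(1+O(\eta)),\qquad R(p)\le v,\qquad\|L(p)\|_2=O(v).
\tag{7}
$$

The second claim uses $\gamma=\mathbb E[(r-1)^2/r]\le v$. The third uses the symmetrized form of (2), namely $L(p)=\sum_{i,j}p_i^\star p_j^\star\{\cosh(\varepsilon_i-\varepsilon_j)-1\}$.

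*Notation and risk difference.* Put

$$
d=p-b,\qquad D_j=b_j\varphi(p_j/b_j),\qquad D=\sum_jD_j,\qquad D_+=\sum_{j:\,d_j\ge0}D_j,
$$

$$
\bar D=\max(D,c),\qquad\omega_j=D_j/\bar D,\qquad W=X^2\lambda.
$$

Note that $d_j^2\le b_jD_j$ and $\sum_j\omega_j\le1$. Since $\pi_j^S=p_j-\lambda d_j\ge\min(p_j,b_j)$,

$$
\Delta:=L(\pi^S)-L(p)=X^2\sum_jz_j^2\Big(\lambda d_j+\frac{\lambda^2d_j^2}{\pi_j^S}\Big)\le\sum_jz_j^2Wd_j+c\sum_jz_j^2W\omega_j.
\tag{8}
$$

*Derivatives.* Let $\partial_j=x_j\,\partial/\partial x_j$, which is the derivative in $\varepsilon_j$. The functions below are locally Lipschitz, and derivative formulas hold almost everywhere on each coordinate line. We have $\partial_j\log X=p_j$ and $\partial_j\log p_i=\mathbf 1\{i=j\}-p_j$. Also

$$
y\varphi'(y)=2(y-1)+\zeta\varphi(y),\qquad\zeta=2\text{ for }y\ge1,\quad\zeta=-1\text{ for }y<1.
\tag{9}
$$

Writing $\zeta_j$ for the value at $y=p_j/b_j$, and using $\sum_id_i=0$,

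$$
\partial_jD_j=(1-p_j)(2d_j+\zeta_jD_j),\qquad\partial_jD=2d_j+\zeta_jD_j-p_j(3D_+-D).
\tag{10}
$$

Where $D\le c$, we get $\partial_j(Wd_j)/W=p_j(1-p_j)+2p_jd_j\ge p_j(1-2b_j)$. Where $D>c$, (10) gives

$$
\frac{\partial_j(Wd_j)}W=p_j(1-b_j)+\frac{3p_jd_jD_+}{D}-\frac{2d_j^2}D-\zeta_jd_j\omega_j.
$$

If $d_j<0$, then $|d_j|\le b_j$, and the right side is at least $p_j(1-4b_j)-3b_j\omega_j$. If $d_j\ge0$, then $p_j\ge d_j$ and $D_+\ge D_j$, so it is at least

$$
p_j(1-b_j)-2b_j\omega_j-\omega_j(2d_j-3d_j^2).
$$

To bound the last term, set $\psi_j=p_j^2/\{b_j(1+D)\}$. Then $\sum_j\psi_j\le1$, because $\sum_jp_j^2/b_j\le1+D$. For $D>c$ and $d_j\ge0$,

$$
\omega_j=\frac{D_j+\omega_j}{1+D}\le\psi_j+\frac{\omega_j}{1+D},\qquad 2d_j-3d_j^2\le\min(2d_j,\tfrac13),\qquad\frac{2d_j}{1+D}\le\sqrt{b_j}.
$$

So $\omega_j(2d_j-3d_j^2)\le\psi_j\min(2p_j,\frac13)+\sqrt{b_j}\,\omega_j$. In all cases, therefore,

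$$
\partial_j(Wd_j)\ge(1-4\eta)F_{1j}-F_{2j}-4\eta F_{3j},
\tag{11}
$$

where

$$
F_{1j}=Wp_j,\qquad F_{2j}=W\psi_j\min(2p_j,\tfrac13),\qquad F_{3j}=W\,\frac{D_j+25b_jv}{\bar D}.
$$

These positive functions satisfy

$$
\sum_jF_{1j}=W,\qquad\sum_jF_{2j}\le W\min(2p_{\max},\tfrac13),\qquad\sum_jF_{3j}\le51W.
\tag{12}
$$

*Slow variation.* Call a positive function $F$ *$\ell$-slow* in cell $j$ if $|\partial_j\log F|\le\ell/\sqrt v$. By (10), $|\partial_jD|\le2\sqrt{b_jD}+4D$. Thus

$$
|\partial_j\log\bar D|\le2\sqrt{b_j/c}+4,\qquad|\partial_j\log(1+D)|\le5.
$$

It follows that $F_{1j}$ and $F_{2j}$ are $O(\eta)$-slow. Also

$$
|\partial_jD_j|\le2\sqrt{b_jD_j}+2D_j\le\Big(\frac1{5\sqrt v}+2\Big)(D_j+25b_jv),
$$

so $F_{3j}$ is $\frac14$-slow for small $\eta_0$.

*Covariance identity.* Let $\varepsilon'$ be an independent copy of $\varepsilon$. Reweight the law of $(\varepsilon,\varepsilon')$ by

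$$
\frac{(e^{-2\varepsilon'}-e^{-2\varepsilon})(\varepsilon-\varepsilon')}{2s},
$$

which is nonnegative and has mean one. Then draw $\tilde\varepsilon$ uniformly between the two values. Writing a covariance as half the expected product of differences gives

$$
\operatorname{Cov}(e^{-2\varepsilon},f(\varepsilon))=-s\,\mathbb Ef'(\tilde\varepsilon)
\tag{13}
$$

for locally Lipschitz $f$ with $|f(y)|+|f'(y)|$ bounded by a multiple of $e^{2|y|}$.

The weight is at most $Cv^{-1}(\varepsilon-\varepsilon')^2e^{2|\varepsilon|+2|\varepsilon'|}$, and $|\tilde\varepsilon|\le|\varepsilon|+|\varepsilon'|$. Assumption 2 therefore gives $\mathbb E\exp\{|\tilde\varepsilon|/(2\sqrt v)\}=O(1)$.

*Changing the law of one cell.* Let $\tilde{\mathbb E}_j$ denote expectation with $\varepsilon_j$ replaced by an independent $\tilde\varepsilon$. Let $F$ be integrable and $\ell$-slow with $\ell\le\frac14$. Let $F^0$ be its value at $\varepsilon_j=0$, a function of the other cells. Then

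$$
F^0e^{-\ell|\varepsilon_j|/\sqrt v}\le F\le F^0e^{\ell|\varepsilon_j|/\sqrt v}.
$$

By Jensen's inequality and the exponential moments, both exponential factors have mean $e^{O(\ell)}$ under either law. Independence now gives

$$
\tilde{\mathbb E}_jF=e^{O(\ell)}\,\mathbb EF,\qquad\mathbb E[|z_j^2-1|F]=O(\sqrt v)\,\mathbb EF.
\tag{14}
$$

*The main inequality.* Since $\sum_jd_j=0$ and the $z_j$ have a common law,

$$
\sum_j\mathbb E[z_j^2Wd_j]=\sum_j\mathbb E[(z_j^2-\mathbb Ez_j^2)Wd_j]=-s\sum_j\tilde{\mathbb E}_j\,\partial_j(Wd_j).
$$

Here (13) is applied conditionally on the other cells. Its growth condition holds because $Wd_j$ and its derivative are bounded by a multiple of $X^2$. By (11), (12) and (14),

$$
\sum_j\tilde{\mathbb E}_j\,\partial_j(Wd_j)\ge(1-O(\eta))\,\mathbb EW-\mathbb E[W\min(2p_{\max},\tfrac13)].
$$

Since $W\omega_j\le F_{3j}$, (14) also gives $\sum_j\mathbb E[z_j^2W\omega_j]\le(1+O(\eta))\,\mathbb EW$. Substituting both bounds in (8),

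$$
\mathbb E\Delta\le\{c-2v+O(\eta v)\}\,\mathbb EW+2v\,\mathbb E[W\min(2p_{\max},\tfrac13)].
\tag{15}
$$

*Removing the normalization.* Let $\tilde D=\sum_jb_j\varphi(x_j/b_j)$, a sum of independent terms. For every positive vector $x$,

$$
D(x/X)\le\max(X,X^{-2})\,\tilde D.
\tag{16}
$$

To see this, put $G(a)=\sum_jb_j\varphi(ap_j/b_j)$. By (9),

$$
2(a-1)-G(a)\le aG'(a)\le2(a-1)+2G(a).
$$

So $aG(a)$ is nondecreasing for $a\ge1$, and $G(a)/a^2$ is nonincreasing for $a\le1$. Comparing $G(1)=D$ with $G(X)=\tilde D$ proves (16).

*Mean of $\tilde D$.* The function $\varphi$ is $C^2$, with $\varphi''(y)=2\max(1,y^{-3})$. Hence $\Phi(y)=\mathbb E\varphi(yr)$ satisfies

$$
\Phi''(y)\le\varphi''(y)\,\mathbb E\max(r^2,r^{-1})=(1+O(\eta))\varphi''(y).
$$

Integrating twice from $1$ gives $\Phi(y)\le v+\Phi'(1)(y-1)+(1+O(\eta))\varphi(y)$. Evaluate at $y_j=p_j^\star/b_j$ and sum with weights $b_j$. The linear term cancels, so

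$$
\mathbb E\tilde D\le v+(1+O(\eta))h.
\tag{17}
$$

*Fluctuations.* By (9), the derivative of $\sqrt{\varphi(e^\theta)}$ in $\theta$ is at most $1+\sqrt{\varphi(e^\theta)}$ in absolute value. Grönwall's inequality gives

$$
\big|\sqrt{\varphi(yr)}-\sqrt{\varphi(y)}\big|\le\big(1+\sqrt{\varphi(y)}\big)(e^{|\varepsilon|}-1).
$$

Hence $\|\varphi(yr)-\varphi(y)\|_4\le C\{\sqrt{v\varphi(y)}+\sqrt v\,\varphi(y)+v\}$. We also have $\sum_jb_j^2\varphi(y_j)\le b_{\max}h$ and $\sum_jb_j^2\varphi(y_j)^2\le h^2$. The fourth-moment inequality, applied to $\tilde D$ and to $X=\sum_jp_j^\star r_j$, yields

$$
\|\tilde D-\mathbb E\tilde D\|_4\le C\{\sqrt v\,h+\sqrt{b_{\max}}\,(h+v)\},\qquad\|X-1\|_4\le C\sqrt v\,\|p^\star\|_2.
\tag{18}
$$

Here $\|p^\star\|_2^2\le\min\{1,b_{\max}(1+h)\}$.

*Part (i).* Since $\frac54-2+\frac23=-\frac1{12}$, (15) gives $\mathbb E\Delta\le-v\,\mathbb EW/13$ for small $\eta_0$. By (17), (18) and Markov's inequality, the event

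$$
\{\tfrac12\le X\le2,\ \tilde D\le4(h+v)\}
$$

has probability at least $\frac12$. On it, (16) gives $D\le16(h+v)$, so $W\ge v/\{128(h+v)\}$. This proves (i).

*Part (ii): a bound for all $h$.* Now let $c=v$. We have $\lambda p_{\max}\le b_{\max}+\lambda\sqrt{b_{\max}D}\le\eta$ and $\mathbb EW\le\mathbb EX^2=O(1)$. So (15) becomes

$$
\mathbb E\Delta\le-v\,\mathbb EW+O(\eta v).
$$

By (16),

$$
\lambda\ge\min(X^{-1},X^2)\,\frac v{\max(\tilde D,v)}.
\tag{19}
$$

It follows that $W\ge v/\max(\tilde D,v)-4|X-1|$. By (17) and (18), $\mathbb E\max(\tilde D,v)\le(1+O(\eta))(h+v)$. Jensen's inequality then gives $\mathbb EW\ge v/(h+v)-O(\eta)$. Since $R(p)\le v$,

$$
R(\pi^S)\le\frac{hv}{h+v}+O(\eta v).
\tag{20}
$$

*Part (ii): a sharper bound for $h\le v$.* By (19), $1-\lambda\le2|X-1|+(\tilde D-v)_+/v$. With (17) and (18),

$$
\|1-\lambda\|_4\le C\big(h/v+\sqrt{b_{\max}}\big).
$$

If $\lambda\ge\frac12$, then $D\le2v$. Using $\pi^S\ge\lambda b$ and $\pi^S=b+(1-\lambda)d$ in (1),

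$$
\sqrt{L(\pi^S)}\le\lambda^{-1/2}\big\{\sqrt h+(1-\lambda)\sqrt{2v}\big\}\le\sqrt h+C(1-\lambda)\sqrt v.
$$

If $\lambda<\frac12$, convexity gives $L(\pi^S)\le L(b)+L(p)\le h+L(p)$. In both cases,

$$
\sqrt{L(\pi^S)}\le\sqrt h+C(1-\lambda)\big\{\sqrt v+\sqrt{L(p)}\big\}.
$$

Take $L^2$ norms and apply Hölder's inequality and (7):

$$
\sqrt{R(\pi^S)}\le\sqrt h\,\big(1+C\sqrt{h/v}\big)+C\sqrt{b_{\max}v}.
\tag{21}
$$

Use (20) when $h\ge\eta^{2/3}v$ and (21) otherwise. Each gives (ii) on its range. ∎

### A.6 Theorem 4 (Optimality)

*Proof.* Take all cell means to be zero and fix $\delta\in(0,\frac12)$.

*Prior.* Choose a symmetric $C^1$ density supported on some interval $[-B,B]$, with variance one and Fisher information at most $1+\delta$. A rescaled smooth truncation of the normal density has these properties. Put

$$
\tau^2=(1-\delta)\min(h_0,v/\delta).
$$

Draw the $\vartheta_j/\tau$ independently from this density, and choose $\sigma$ so that $u_j=b_j(1+\vartheta_j)$. Then $|\vartheta_j|\le B\tau\to0$, so $U=1+o(1)$ uniformly.

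Let $\mathcal C=\{D(p^\star)\le h_0\}$. Applying (16) to $u$ gives $D(p^\star)\le(1+o(1))\sum_jb_j\vartheta_j^2$. The sum has mean $\tau^2\le(1-\delta)h_0$ and variance at most $B^4\tau^4b_{\max}$. Hence $\mathbb P(\mathcal C)\to1$.

*Reduction to posterior variance.* Let $\mathbb E_*$ denote expectation given the pilot, any randomization, and $\mathcal C$. Put $a_j=\mathbb E_*\vartheta_j$ and $V_j=\operatorname{Var}_*\vartheta_j$. By Cauchy–Schwarz, every design satisfies

$$
\mathbb E_*\sum_j\frac{u_j^2}{\pi_j}\ge\Big(\sum_jb_j\sqrt{(1+a_j)^2+V_j}\Big)^2\ge(\mathbb E_*U)^2+(1-o(1))\sum_jb_jV_j.
$$

The $o(1)$ is uniform because $|a_j|$ and $\sqrt{V_j}$ are at most $B\tau$.

Subtract $\mathbb E_*U^2\le(\mathbb E_*U)^2+\mathbb E_*(U-1)^2$ and integrate over $\mathcal C$. Since $\mathbb E(U-1)^2\le b_{\max}\tau^2$ and $|\vartheta_j-a_j|\le2B\tau$,

$$
\mathbb E[\mathbf 1_{\mathcal C}U^2L(\pi)]\ge(1-o(1))\sum_jb_j\,\mathbb E(\vartheta_j-a_j)^2-o(\tau^2).
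\tag{22}
$$

*Information bound.* Each $a_j$ is a function of the data. Cell $j$ has Fisher information $2n/(1+\vartheta_j)^2=(1+o(1))/v$ about $\vartheta_j$, and the other cells are independent of $\vartheta_j$ and of cell $j$. The van Trees inequality gives

$$
\mathbb E(\vartheta_j-a_j)^2\ge\frac{1-o(1)}{1/v+(1+\delta)/\tau^2}.
$$

Since $\tau^2\le v/\delta$, this is of order $\tau^2$ and absorbs the last term of (22). The left side of (22) is at most $1+o(1)$ times the supremum of $R(\pi)$ over the class. Finally, $(1-\delta)/\tau^2\le1/h_0+\delta/v$. Therefore

$$
\sup_{D(p^\star)\le h_0}R(\pi)\ge(1-o(1))\,\frac{1-\delta}{(1+\delta)^2}\cdot\frac{h_0v}{h_0+v},
$$

uniformly in $\pi$. Let $\delta\downarrow0$. ∎
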